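# Critical truncation points for reference priors in Bayesian extreme value analyses

Claude

*Autonomous unpublished manuscript*

*Abstract:* Northrop and Attalides showed that three reference priors give improper posterior distributions: the maximal data information (MDI) priors for the Generalized Pareto (GP) and generalized extreme value (GEV) distributions, and the Jeffreys prior for the GEV distribution. A finite bound on the shape parameter restores propriety. We determine how far out this bound can be placed, given a random sample of size $n$ from the model with shape $\xi_0$. There is a critical point at which the posterior moves abruptly from the true parameter to the bound. For the Jeffreys prior, with $\xi_0>-1/2$, this point is asymptotic to $n$. For the MDI priors, with any real $\xi_0$, it is asymptotic to $-\{1+\max(\xi_0,0)\}\,n\log n/c$, where $c$ is 1 (GP) or Euler's constant (GEV). We find its limiting distribution, which for the MDI priors changes from an extreme value law to a normal law at $\xi_0=-1/2$. We also find, on the logarithmic scale, how long a Gaussian random-walk Metropolis sampler started from a truncated posterior takes to pass this point, and we give two limits on the use of posterior means.

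## 1. Introduction

Threshold excesses are usually modelled by a GP distribution, and block maxima by a GEV distribution. The two families can be written in one form. Let
$$h_\xi(x)=\int_0^x e^{\xi u}\,du,$$
which is $(e^{\xi x}-1)/\xi$ for $\xi\ne0$. If $G$ is unit exponential then $\sigma h_\xi(G)$ is GP$(\sigma,\xi)$. If $G$ is standard Gumbel then $\mu+\sigma h_\xi(G)$ is GEV$(\mu,\sigma,\xi)$.

Northrop and Attalides (2016), henceforth NA, studied priors of the form $\pi(\xi)/\sigma$ obtained from formal rules. They found that the MDI priors, and the GEV Jeffreys prior, give an improper posterior at every sample size. Their remedy is to bound $\xi$, from below for the MDI priors and from above for the Jeffreys prior. Any finite bound works, and they remark that a suitable upper bound may not be obvious.

Propriety does not tell us whether the truncated posterior is useful. For fixed data all of its mass escapes as the bound is removed, and Bayarri and Berger (2004) warn against posteriors with such a limit. On the other hand, Kass and Wasserman (1996, section 5.2) argue that impropriety can be harmless when the data dominate. NA offer this as a possible reason why Beirlant et al. (2004) obtained reasonable results with no truncation at all. It is also known that Markov chain Monte Carlo (MCMC) output can conceal impropriety (Hobert and Casella, 1996).

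Later work has not located the boundary between these two views. Zhang and Shaby (2021) tighten NA's bounds on the GEV normalizing constant and prove posterior normality on $\xi>-1/2$, allowing $\pi(\xi)$ to be regularly varying. Zhang and Shaby (2023) derive further reference priors, some of which also never give a proper posterior. Padoan and Rizzelli (2024) and Dombry, Padoan and Rizzelli (2023) treat data that lie only in a domain of attraction. The large-sample results in these papers concern a fixed prior for $\xi$ under which the posterior is proper.

We show that the bound can grow with $n$ without affecting the posterior, up to a critical point of order $n$ (Jeffreys) or $n\log n$ (MDI), and no further. Beyond that point the posterior is proper but inconsistent.

Section 2 defines the critical point. Sections 3 and 4 give the results for the GP and GEV distributions, and section 5 discusses them. All proofs are in the appendix.

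## 2. Truncated reference priors

In both models the ordered data are $y_1<\cdots<y_n$, with $n\ge2$. We put $\theta=(\log\sigma,\xi)$ and $k=1$ in the GP case, and $\theta=(\mu,\log\sigma,\xi)$ and $k=2$ in the GEV case. If $\mathcal L(\theta)$ is the likelihood, the prior $\pi(\xi)/\sigma$ gives the unnormalized posterior
$$\nu(d\theta)=\pi(\xi)\mathcal L(\theta)\,d\theta .$$
Let $L(\xi)$ be the integral of $\mathcal L$ over the first $k$ components of $\theta$. In asymptotic statements the data are a random sample from the model at a fixed $\theta_0$, with shape $\xi_0$. Limits of random quantities are in probability, except that $\Rightarrow$ denotes convergence in distribution.

*Truncation.* Let $s=-\xi$ for the MDI priors and $s=\xi$ for the Jeffreys prior. Put $K(t)=\nu(s\le t)$, and let $\Pi_t$ be the posterior when the prior is truncated to $s\le t$. NA show that $K(t)$ is finite and tends to infinity with $t$. For $u<t$ the total variation distance between $\Pi_u$ and $\Pi_t$ is $1-K(u)/K(t)$.

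*The critical point.* Define $T_n$ by
$$K(T_n)=2K(\sqrt n).$$
The choices of 2 and $\sqrt n$ are for definiteness.

*Sharp cut-offs.* Let $s_0$ be the true value of $s$. We call $T_n$ a *sharp cut-off* if the following hold for every sequence $t_n\to\infty$, which may depend on the data.

(a) If $T_n-t_n\to\infty$, then $\Pi_{t_n}(U)\to1$ for every neighbourhood $U$ of $\theta_0$. Moreover, the total variation distance between $\Pi_{t_n}$ and $\Pi_u$ tends to zero for every fixed $u>s_0$.

(b) If $t_n-T_n\to\infty$, then $\Pi_{t_n}(s>t_n-x_n)\to1$ for every sequence $x_n\to\infty$.

Thus the posterior passes from the truth to the bound within a window of bounded width.

## 3. Generalized Pareto (GP) distribution

### 3.1 Prior densities

The MDI prior has $\pi(\xi)=e^{-c\xi}$ with $c=1$. We keep $c$ in the notation for use in section 4, and write
$$\kappa=1+\max(\xi_0,0),\qquad \Phi_n(t)=ct-n\log t. \tag{3.1}$$
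We also consider the uniform prior, $\pi(\xi)=1$, and its approximation by a diffuse normal prior on $\xi$.

### 3.2 Results

**Theorem 1.** *For any $0<y_1<\cdots<y_n$, let $r_i=1-y_i/y_n$ and*
$$A=\Big\{y_n\prod_{i<n}(y_n-y_i)\Big\}^{-1},\qquad B=1+\log\sum_{i<n}r_i^{-1}-\sum_{i<n}\log r_i .$$
*Then $e^{-B/s}As^{1-n}\le L(-s)\le As^{1-n}$ for all $s\ge1$.*

In Table 1, $\Lambda$ is standard Gumbel and $Z$ is an independent $N(0,\omega^2)$ variable. In the GP case $\omega^2=1$ and $m=1/(1+\xi_0)$.

*Table 1. Constants and limiting variables for the MDI priors.*

| True shape | $b_n$ | $a_n$ | $V$ |
|---|---|---|---|
| $\xi_0>0$ | $n\{\xi_0\log n-\log\xi_0-c(1+\xi_0)\}$ | $\xi_0n$ | $\Lambda$ |
| $\xi_0=0$ | $n\{\log\log n-c-c/\log n\}$ | $n/\log n$ | $\Lambda$ |
| $-1/2<\xi_0<0$ | $-n\{c+\log(-\xi_0)\}$ | $n^{1+\xi_0}$ | $-me^{\xi_0\Lambda}$ |
| $\xi_0=-1/2$ | $-n\{c+\log(-\xi_0)\}$ | $n^{1/2}$ | $Z-me^{-\Lambda/2}$ |
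| $\xi_0<-1/2$ | $-n\{c+\log(-\xi_0)\}$ | $n^{1/2}$ | $Z$ |

**Theorem 2.** *For the GP MDI prior and every real $\xi_0$, $T_n$ is a sharp cut-off and*
$$\frac{T_n}{n\log n}\to\frac{\kappa}{c},\qquad \frac{c\,(T_n-t_n^*)}{a_n}\Rightarrow V,$$
*where $t_n^*$ is the largest root of $\Phi_n(t)=b_n$ and $a_n,b_n,V$ are as in Table 1.*

For example, take the non-random bound $t_n=t_n^*+xa_n/c$. With limiting probability $P(V>x)$ the posterior concentrates at $\theta_0$, and otherwise it concentrates at the bound.

The uniform prior needs no truncation when $n\ge3$. Nevertheless, a similar threshold limits how diffuse a normal prior can be if posterior means are to be reported.

**Theorem 3.** *Fix $r>1$, $\rho>0$ and any real $\xi_0$. Let $\pi(\xi)$ be the $N(0,\rho n\log n)$ density, and let $q=\sigma h_\xi(\log r)$ be the GP quantile exceeded with probability $1/r$. The posterior is consistent for every $\rho$. The posterior mean of $q$ tends to the true value if $\rho<2/(\log r)^2$, and to infinity if $\rho>2/(\log r)^2$.*

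## 4. Generalized extreme value (GEV) distribution

### 4.1 Prior densities

The MDI prior has $\pi(\xi)=e^{-c\xi}$ with $c=\gamma$, Euler's constant. We again use (3.1).

The Jeffreys prior is the version in NA, computed with $\mu$ held fixed. Its component $\pi(\xi)$ is supported on $\xi>-1/2$. It is positive and continuous there, since the Fisher information is continuous and positive definite. NA (sections 4.2 and 6.6) show that it is integrable near $-1/2$, and their formula gives
$$\xi^4\pi(\xi)^2=\{\pi^2/6+(1-\gamma)^2\}(1+\xi)^2\,\Gamma(1+2\xi)+O\{\Gamma(2+\xi)^2\log^2\xi\}$$
as $\xi\to\infty$. By Stirling's formula, the ratio of $\pi(\xi)$ to $\xi^{-3/4}(2\xi/e)^\xi$ is therefore bounded away from zero and infinity on $\xi\ge2$. For this prior we write
$$\kappa=1,\qquad \Phi_n(t)=t\log(2t/e)-n\log t. \tag{4.1}$$

### 4.2 Results

Let $0=\delta_1<\delta_2<\cdots<\delta_n$ be the distances of the observations from $y_1$ if $\xi>0$, and from $y_n$ if $\xi<0$. Put
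$$\alpha_n=\begin{cases}n^{1-n},&\xi>0,\\ (n-1)^{1-n}-n^{1-n},&\xi<0.\end{cases}$$

**Theorem 4.** *For any $y_1<\cdots<y_n$, let*
$$A=\frac{(n-2)!\,\alpha_n}{\delta_2\cdots\delta_n},\qquad B=2+n\log\Big(1+\sum_{i\ge2}\delta_n/\delta_i\Big).$$
*Then $L(\xi)\le A|\xi|^{2-n}$ for all $\xi\ne0$, and $L(\xi)\ge e^{-B/|\xi|}A|\xi|^{2-n}$ for $|\xi|\ge2$.*

Hence the constant $A$ is best possible for every data set. The lower bounds in theorems 1 and 4 also show that the sample sizes three and four in NA's results for uniform priors cannot be reduced.

**Theorem 5.** *For the Jeffreys prior and every $\xi_0>-1/2$, $T_n$ is a sharp cut-off and*
$$\frac{T_n}{n}\to1,\qquad \frac{(T_n-t_n^*)\log n}{a_n}\Rightarrow\Lambda .$$
*Here $t_n^*$ is the largest root of $\Phi_n(t)=b_n$ and, with $l=\log n$,*
$$b_n=n\int_0^l e^{-x}\log h_{-\xi_0}\{\log(l/x)\}\,dx-\gamma n,\qquad
a_n=\begin{cases}n\,\xi_0\Gamma(1+\xi_0)\,l^{-1-\xi_0},&\xi_0>0,\\ n/(l\log l),&\xi_0=0,\\ n|\xi_0|/l,&\xi_0<0.\end{cases}$$
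*In particular, if $\xi_0>0$ then $T_n=n+\{1-\gamma-\log(2\xi_0)+o_p(1)\}\,n/\log n$.*

The GEV likelihood is unbounded for $\xi>n-1$ (Zhang and Shaby, 2022), but this is not the point at which the posterior fails. For $0<\xi_0<e^{1-\gamma}/2\approx0.76$ the critical point lies beyond $n$ by a multiple of $n/\log n$. For $\xi_0>e^{1-\gamma}/2$ truncation at $n-1$ already gives an inconsistent posterior.

**Theorem 6.** *For the GEV MDI prior and every real $\xi_0$, the conclusions of theorem 2 hold with $c=\gamma$, $\omega^2=\pi^2/6-1$ and $m=\Gamma(1+\xi_0)$.*

NA's positive results for the uniform and truncated MDI priors cannot be strengthened to give posterior moments of the location, the scale or any quantile.

**Theorem 7.** *Suppose that the GEV posterior is proper and that, for some $C$, $\pi(\xi)\ge e^{-C\xi}$ for all large $\xi$. Then, whatever the sample size, $\sigma$, $\mu$ and every GEV quantile have infinite absolute posterior moments of every positive order.*

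The last result covers all three settings of theorems 2, 5 and 6. Run a Markov chain on the *untruncated* posterior $\nu$, starting from a draw from $\Pi_{\sqrt n}$. Let $\tau$ be the first iteration at which $s>T_n$.

**Theorem 8.** *(a) Suppose that the chain leaves $\nu$ invariant. Suppose also that, from any state, a step changes $\xi$ by more than $x$ with probability at most $C_0e^{-x^2/C_0}$, for all $x>0$ and a fixed $C_0$. Then, for some constant $C$,*
$$P(\log\tau\ge\kappa n\log n-Cn\log\log n\mid y_1,\ldots,y_n)\to1 .$$
*(b) For the random-walk Metropolis sampler in $\theta$ with a fixed, centred, non-degenerate Gaussian proposal we also have, for some $C$,*
$$P(\log\tau\le\kappa n\log n+Cn\log\log n\mid y_1,\ldots,y_n)\to1 .$$

## 5. Discussion

Both of the views described in section 1 are correct, on opposite sides of $T_n$. Below it the choice of bound is asymptotically irrelevant, provided that the true value is inside. In particular, $\xi\le\sqrt n$ is an upper bound for the Jeffreys prior that needs no subjective input and gives consistency at every $\xi_0>-1/2$. Above $T_n$ the posterior for $\xi$ reproduces the bound.

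Theorem 8 supports NA's explanation of the results of Beirlant et al. (2004). Its proof shows that a sampler with Gaussian steps stays in $s\le n/\log n$ for $n^{\{\kappa-o(1)\}n}$ iterations. Until then a Metropolis sampler produces the same output as it would for the proper posterior $\Pi_{n/\log n}$.

Theorems 1 and 4 provide a check that needs no exploration of the tail and does not assume that the model is true. For $2\le u<t$,
$$K(t)-K(u)\le A\int_u^t\pi(\pm s)\,s^{k-n}\,ds,$$
with the plus sign for the Jeffreys prior and the minus sign for the MDI priors.

The limit theorems do assume exact sampling from the model, and we have not treated data that lie only in a domain of attraction. The absence of ties is also essential. If $j\ge2$ block maxima share the smallest value, the integrand in (6.3) below behaves like $x^{-j+(n-j)/\xi}$ near zero. Then $L(\xi)=\infty$ for positive $\xi\ge(n-j)/(j-1)$. Fernández and Steel (1999) describe the same difficulty in other models.

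## 6. Appendix

### 6.1 Preliminaries

By equivariance we take $\mu_0=0$ and $\sigma_0=1$. In the GP case $\mu$ is always zero. We write *whp* for "with probability tending to one". Constants $C$ may depend on $\theta_0$ and may change from line to line.

Let $g\le1$ be the density of $G$. Under $\theta$ we have $y_i=\mu+\sigma h_\xi(G_i)$, where $G_1<\cdots<G_n$ is an ordered sample from $g$, and
$$\mathcal L(\theta)=\sigma^{-n}\prod_i g(G_i)e^{-\xi G_i}.$$
Put $\ell_n=\log\mathcal L(\theta_0)$. Union bounds, the identity $h_\xi'(x)=e^{\xi x}$ and the law of large numbers show that, whp under $\theta_0$, for all $i\ne j$,
$$|G_i|\le2\log n,\quad |G_i-G_j|\ge n^{-3},\quad |y_i|\le n^C,\quad |y_i-y_j|\ge n^{-C},\quad |\ell_n|\le Cn. \tag{6.1}$$

The following lemma uses the testing argument of Schwartz (1965), with a quantile ratio of the kind introduced by Pickands (1975).

**Lemma 1.** *Let $\pi_n(\xi)\ge0$ have integral at most $n$ for large $n$, and be bounded away from zero, uniformly in $n$, near $\xi_0$. Put $\nu_n(d\theta)=\pi_n(\xi)\mathcal L(\theta)d\theta$. For any bounded neighbourhood $U$ of $\theta_0$ there are $C,\eta>0$ such that, with $U_n=\{\theta\in U:\mathcal L(\theta)\le e^{Cn}\}$, whp*
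$$n^{-C}\le e^{-\ell_n}\nu_n(\mathbb R^{k+1})\le n^2,\qquad e^{-\ell_n}\nu_n(U_n^c)\le e^{-\eta n}.$$

*Proof.* The log-density of an observation $y$ is $-\log\sigma+\log g(H)-\xi H$, where
$$H=\int_0^{(y-\mu)/\sigma}(1+\xi x)^{-1}dx .$$
At $\theta_0$ and $y=y_i$ we have $H=G_i$. By (6.1), $1+\xi_0y_i=e^{\xi_0G_i}\ge n^{-C}$. So, on a ball of radius $n^{-C'}$ about $\theta_0$ with $C'$ large, $1+\xi x\ge n^{-C}/2$ throughout the range of integration. There the gradient of $H$ is bounded by a power of $n$ that does not depend on $C'$.

Increasing $C'$ gives $|H-G_i|\le n^{-5}$. Since $|(\log g)'|\le3n^2$ at such points, $\log\mathcal L(\theta)=\ell_n+o(1)$ on the ball. This proves the lower bound.

For $j=1,2,3$, let $\hat y_j$ and $\hat G_j$ be the order statistics of rank $\lceil jn/4\rceil$. Let $G_j^0$ be the quartiles of $g$, and put $y^0_j=h_{\xi_0}(G_j^0)$. Under $\theta$,
$$\frac{\hat y_3-\hat y_2}{\hat y_2-\hat y_1}=\frac{h_\xi(\hat G_3-\hat G_2)}{h_{-\xi}(\hat G_2-\hat G_1)}.$$
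The right side is continuous, and is strictly increasing in $\xi$. Hence, for small $\epsilon$, the conditions $\max_j|\hat y_j-y_j^0|\le\epsilon$ and $\max_j|\hat G_j-G_j^0|\le\epsilon$ force $\xi$, and then $\sigma$ and $\mu$, so close to their true values that $\theta\in U$.

Let $D$ be the event $\max_j|\hat y_j-y^0_j|\le\epsilon$, which holds whp under $\theta_0$. Let $F$ be the event that $\max_j|\hat G_j-G_j^0|>\epsilon$ or $\sum_i|G_i|>2n$. As $E|G|<2$, the Hoeffding and Chernoff bounds give $P(F)\le Ce^{-2\eta n}$ for some $\eta>0$. Under $\theta$, if $D$ occurs and $F$ does not, then $\theta\in U_n$ for a suitable $C$.

Now fix $\xi$ and $G_1,\ldots,G_n$. The values of the first $k$ components of $\theta$ for which $D$ occurs have Lebesgue measure at most $C$. Indeed, $\hat y_2-\hat y_1$ confines $\log\sigma$ to an interval of bounded length, and $\hat y_1$ then does the same for $\mu$. A change of measure and Fubini's theorem give
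$$E_{\theta_0}\{1_De^{-\ell_n}\nu_n(U_n^c)\}\le\int\pi_n(\xi)P_\theta(D\cap F)\,d\theta\le CnP(F). \tag{6.2}$$
Likewise $E_{\theta_0}\{1_De^{-\ell_n}\nu_n(\mathbb R^{k+1})\}\le Cn$. Markov's inequality completes the proof. ∎

### 6.2 Proof of theorem 1

Substitute $\sigma=sy_n/(1-w)$ and put $e_i=r_i+(1-r_i)w\in[r_i,1]$. Then
$$L(-s)=(sy_n)^{-n}\int_0^1w^{1/s-1}\prod_{i<n}\{(1-w)e_i^{1/s-1}\}\,dw .$$
Each factor in the product is at most $1/r_i$, and $y_n^{-n}\prod_{i<n}r_i^{-1}=A$. This gives the upper bound.

Since $r_i(1-w)=e_i-w$, each factor is at least $r_i^{1/s-1}(1-w/r_i)$. Let $R=\sum_{i<n}r_i^{-1}$. For $w\le1/R$ we have $\prod_{i<n}(1-w/r_i)\ge1-Rw$. The lower bound now follows from
$$\int_0^{1/R}w^{1/s-1}(1-Rw)\,dw=\frac{s^2}{s+1}R^{-1/s}\ge s\,(eR)^{-1/s}. \qquad ∎$$

### 6.3 Proof of theorem 4

Let $x$ be the distance from the end point $\mu-\sigma/\xi$ to the nearest observation. Put
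$$d_i=x+\delta_i,\qquad p_i=d_i^{-1/\xi}\Big/\sum_jd_j^{-1/\xi},\qquad \Delta=\delta_2\cdots\delta_n .$$
As in NA (section 6.5), we replace $\sigma$ by $X=(\sigma/|\xi|)^{1/\xi}\sum_id_i^{-1/\xi}$. This variable enters only through the factor $X^{n-1}e^{-X}dX$, so
$$L(\xi)=(n-1)!\,|\xi|^{1-n}\int_0^\infty\prod_{i=1}^n\frac{p_i}{d_i}\,dx. \tag{6.3}$$

**Proof of the upper bound.** As $x$ increases, $p_1$ moves monotonically to $1/n$, from 1 if $\xi>0$ and from 0 if $\xi<0$. Each ratio $\delta_j/d_j$ with $j\ge2$ is at least the product of all of them, so
$$\Big|\frac{dp_1}{dx}\Big|=\frac{p_1}{|\xi|x}\sum_{j\ge2}p_j\frac{\delta_j}{d_j}\ge\frac{p_1(1-p_1)\Delta}{|\xi|\,d_1\cdots d_n}.$$
The arithmetic–geometric mean inequality gives $\prod_ip_i\le p_1\{(1-p_1)/(n-1)\}^{n-1}$. Therefore
$$L(\xi)\le\frac{(n-1)!\,|\xi|^{2-n}}{\Delta\,(n-1)^{n-1}}\int(1-p)^{n-2}dp=A|\xi|^{2-n},$$
where the integral is over $(1/n,1)$ if $\xi>0$ and over $(0,1/n)$ if $\xi<0$.

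**Proof of the lower bound.** Let $R=\sum_{i\ge2}\delta_i^{-1}$, $\lambda=\log(1+R\delta_n)$ and $u_i=(Rd_i)^{-1/\xi}$. Restrict (6.3) to $x\le1/R$. For $i\ge2$ the numbers $\log u_i$ then have a common sign and modulus at most $\lambda/|\xi|$. Hence
$$\prod_ip_i\ge e^{-n\lambda/|\xi|}\frac{u_1}{(u_1+n-1)^n},\qquad \prod_i\frac1{d_i}\ge\frac{1}{\Delta}\Big(\frac1x-R\Big).$$
Changing variable to $u_1$ gives
$$\int_0^{1/R}\frac{u_1}{(u_1+n-1)^n}\frac{dx}{x}=\frac{|\xi|\alpha_n}{n-1}.$$
Since $u(u+n-1)^{-n}\le n^{-n}$, the term involving $R$ subtracts at most $n^{-n}$. This is at most $\alpha_n/(n-1)$, because $\alpha_n\ge n^{1-n}$ for both signs of $\xi$. Thus
$$L(\xi)\ge e^{-n\lambda/|\xi|}(1-1/|\xi|)\,A|\xi|^{2-n}.$$
Finally, $1-1/|\xi|\ge e^{-2/|\xi|}$ for $|\xi|\ge2$. ∎

### 6.4 An equation for the critical point

Let $A$ and $B$ be the constants from theorem 1 or 4 for the tail in which $s\to\infty$. Define
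$$W_n=\ell_n-\log A.$$
Put $(s_n,\beta_n)=(\tfrac12n\log n,\tfrac12c)$ for the MDI priors, and $(s_n,\beta_n)=(\tfrac12n,\tfrac12\log n)$ for the Jeffreys prior.

**Lemma 2.** *Suppose that $-Cn\le W_n\le Cn\log n$ whp. Then $T_n$ is a sharp cut-off, $T_n>s_n$ whp, and*
$$\Phi_n(T_n)=W_n+O_p(\log n).$$

*Proof.* All bounds in this proof hold whp. Let $w(s)$ be the marginal density of $s$ under $\nu$. By theorems 1 and 4, for $s\ge2$,
$$\log w(s)=\ell_n-W_n+\Psi(s)+\varepsilon(s),\qquad -C-B/s\le\varepsilon(s)\le C. \tag{6.4}$$
Here $\Psi(s)=\Phi_n(s)+k'\log s$, with $k'=k$ for the MDI priors and $k'=5/4$ for the Jeffreys prior. The function $\Psi$ is convex, and (6.1) gives $B\le Cn\log n$.

Fix $u>s_0$ and a constant $M\ge\max(2,u)$. For large $n$,
$$\Psi(M)=-n\log M+O(1),\qquad \Psi(s_n+1)\le-\tfrac13n\log n .$$
By convexity and $W_n\ge-Cn$, we can choose $M$ so that $\int_M^{s_n+1}w\le e^{\ell_n-n}$. Lemma 1, applied to the prior truncated at $M$, then shows that $\Pi_u$ is consistent and that
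$$K(s_n+1)/K(u)\to1,\qquad |\log K(u)-\ell_n|\le C\log n. \tag{6.5}$$
Put $\bar K(t)=\max\{K(t)-K(s_n),0\}$. Since $u\le\sqrt n\le s_n$ for large $n$, it follows that $T_n>s_n+1$ and $\bar K(T_n)/K(u)\to1$.

On $s\ge s_n$ we have $\Psi'\ge\beta_n$ and $|\varepsilon|\le C\beta_n$. So $w(s)\le e^{-\beta_n(x-C)}w(s+x)$ for all $x\ge0$. Integration gives
$$\bar K(t-x)\le e^{-\beta_n(x-C)}\bar K(t),\qquad x\ge0. \tag{6.6}$$
If $T_n-t_n\to\infty$, then (6.6) gives $\bar K(t_n)/K(u)\to0$. Hence $K(t_n)/K(u)\to1$, which proves (a). If $t_n-T_n\to\infty$, it gives $\bar K(t_n)/K(s_n)\to\infty$. A second use of (6.6) proves (b), because
$$\Pi_{t_n}(s\le t_n-x_n)\le\frac{K(s_n)+\bar K(t_n-x_n)}{\bar K(t_n)}\to0 .$$

Finally, $0<\Psi'\le C\log n$ on $[s_n,n^2]$. By (6.4), uniformly for $s_n+1\le t\le n^2$,
$$\log\bar K(t)=\ell_n-W_n+\Phi_n(t)+O(\log n).$$
At $t=n^2$ this exceeds $\ell_n+n^2/3$, so $T_n<n^2$. Setting $t=T_n$ and using (6.5) gives the stated equation. ∎

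### 6.5 Proof of theorems 2 and 6

Write $\xi=\xi_0$ and $l=\log n$. We have
$$y_n-y_i=e^{\xi G_i}h_\xi(G_n-G_i),\qquad \log\{(n-2)!\,\alpha_n\}=-n+O(l).$$
With (6.1) these give
$$W_n=-cn+\sqrt n\,Z_n+\sum_{i<n}\log h_\xi(G_n-G_i)+O_p(l), \tag{6.7}$$
where $Z_n=n^{-1/2}\sum_i\{\log g(G_i)-E\log g(G)\}$. We have used $k-1+E\log g(G)=-c$. In both models $E(G)=c$ and $\operatorname{var}\{\log g(G)\}=\omega^2$. So $Z_n\Rightarrow Z$, and also $\Lambda_n=G_n-l\Rightarrow\Lambda$.

Let $I=\{i:G_i\le3l/4\}$. There are $O_p(n^{1/4})$ other indices, and by (6.1) each contributes $O(l)$ to the sum in (6.7). We may therefore sum over $I$ alone, with an error of $o_p(\sqrt n)$.

**The case $\xi=0$.** Write $\log(G_n-G_i)=\log l+\log(1+u_i)$, where $u_i=(\Lambda_n-G_i)/l$. Whp $u_i\ge-4/5$ for all $i\in I$, and then $|\log(1+u_i)-u_i|\le Cu_i^2$. Since $\sum u_i^2=O_p(n/l^2)$, the sum in (6.7) is
$$n\log l+n(\Lambda_n-c)/l+o_p(n/l).$$

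**The case $\xi\ne0$.** Here
$$\log h_\xi(x)=\max(\xi,0)\,x-\log|\xi|+\log(1-e^{-|\xi|x}).$$
The differences $G_n-G_i$ tend to infinity uniformly over $I$. So the last terms sum to $-\{1+o_p(1)\}S_n$, where $S_n=\sum_Ie^{-|\xi|(G_n-G_i)}$. For $|\xi|<1$ the law of large numbers gives
$$S_n=n^{1-|\xi|}e^{-|\xi|\Lambda_n}\{E(e^{|\xi|G})+o_p(1)\},$$
and $E(e^{|\xi|G})=m$ when $\xi<0$. As $S_n$ decreases in $|\xi|$, it is $o_p(n)$ for every $\xi\ne0$ and $o_p(\sqrt n)$ for $|\xi|>1/2$. Also
$$\sum_I(G_n-G_i)=n(l+\Lambda_n-c)+o_p(n).$$

Substitution in (6.7) gives $(W_n-b_n)/a_n\Rightarrow V$ in every row of Table 1, provided that $Z_n$ and $\Lambda_n$ are asymptotically independent when $\xi=-1/2$. To check this, condition on $\Lambda_n\le x$. The unordered sample remains independent and identically distributed. The mean of $\log g(G)$ changes by $O(l/n)$, its variance converges to $\omega^2$, and its third absolute moment stays bounded. By Lyapunov's theorem $Z_n\Rightarrow Z$ conditionally, as required.

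Lemma 2 now applies. Both $t_n^*$ and, whp, $T_n$ exceed $s_n$, and $\Phi_n'\to c$ uniformly on $[s_n,\infty)$. The mean value theorem gives $c(T_n-t_n^*)/a_n\Rightarrow V$. Finally,
$$b_n/(nl)\to\kappa-1,\qquad \Phi_n(xnl)/(nl)\to cx-1\quad(x>0),$$
so $t_n^*/(nl)\to\kappa/c$. Since $a_n=O(n)$, the same limit holds for $T_n$. ∎

### 6.6 Proof of theorem 5

Again write $\xi=\xi_0$, and put $\xi_+=\max(\xi,0)$. The variables $E_i=e^{-G_i}$ form a unit exponential sample. Its largest member is $E_1=l+\Lambda_n$, where $\Lambda_n\Rightarrow\Lambda$. Let
$$\chi(x,v)=\log h_{-\xi}\{\log(v/x)\},\qquad I=\{i:E_i\le3l/4\}.$$
Since $y_i-y_1=e^{\xi G_i}h_{-\xi}(G_i-G_1)$, the argument of section 6.5 gives
$$W_n=-\gamma n+\sum_I\chi(E_i,E_1)+O_p(\sqrt n).$$

The derivative of $\chi$ in $v$ is $\chi_v=1/[v\,h_\xi\{\log(v/x)\}]$. For each $x>0$, uniformly in $|v-l|\le\sqrt l$,
$$(n/a_n)\,\chi_v(x,v)\to x^{\xi_+}/\Gamma(1+\xi_+).$$
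For $x\le3l/4$ and large $n$ we have $x/v\le4/5$. The left side is then at most $Cx^\xi$ if $\xi>0$, at most $C(1+|\log x|)$ if $\xi=0$, and at most $C$ if $\xi<0$. Dominated convergence, Markov's inequality and the law of large numbers show that $a_n^{-1}\sum_I\chi_v(E_i,v)\to1$, uniformly in these $v$. Hence
$$\sum_I\chi(E_i,E_1)=\sum_I\chi(E_i,l)+a_n\{\Lambda_n+o_p(1)\}.$$

For $x\le3l/4$ we have $-C\le\chi(x,l)\le C(\log l+|\log x|)$. By Chebyshev's inequality,
$$\sum_I\chi(E_i,l)=n\int_0^{3l/4}\chi(x,l)e^{-x}dx+O_p(\sqrt n\log l).$$
Extending the integral to $l$ changes the right side by at most $n^{1/4}l\int_{3/4}^1|\chi(x,1)|\,dx=O(n^{1/4}l)$. Therefore
$$(W_n-b_n)/a_n\Rightarrow\Lambda,\qquad -Cn\le b_n\le Cn\log l,$$
and lemma 2 applies.

For large $n$, $\Phi_n$ increases on $[n/2,\infty)$, with $\Phi_n(n/2)\sim-nl/2$ and $\Phi_n(2n)\sim nl$. So $t_n^*$ and, whp, $T_n$ lie in $[n/2,2n]$. There $\Phi_n'(t)=\log(2t)-n/t\sim l$ uniformly, which gives the limit law. Comparison with $\Phi_n(n)=n\log(2/e)$ gives
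$$T_n-n=\{1+o_p(1)\}\{W_n+n(1-\log2)+O_p(l)\}/l .$$
Thus $T_n/n\to1$. If $\xi>0$ then $\chi(x,l)$ is bounded on $x\le3l/4$ and tends to $-\log\xi$. So $W_n/n\to-\gamma-\log\xi$, which proves the last claim. ∎

### 6.7 Proof of theorem 3

Let $v=\rho n\log n$ and $a=\log r$. Lemma 1, with $\pi_n(\xi)=e^{-\xi^2/(2v)}$, gives consistency. It also shows that whp the normalizing constant is $e^{\ell_n+O(\log n)}$. We split the posterior mean at a constant $M>\max(1,\xi_0)$.

**The contribution from $\xi\le M$.** For $0<x<a$ the ratio $h_\xi(a)/h_\xi(x)$ increases with $\xi$. Hence, under any $\theta$ with $\xi\le M$ and on the event $D$ of lemma 1,
$$q=\hat y_2\,h_\xi(a)/h_\xi(\hat G_2)\le C\{1+h_M(a)/\hat G_2\}.$$
The right side has a bounded second moment for large $n$, because $\hat G_2$ exceeds the uniform sample median $1-e^{-\hat G_2}$. Insert $q$ in (6.2) and apply the Cauchy–Schwarz inequality. This shows that $\{\xi\le M\}\setminus U$ makes an exponentially small contribution whp, for every neighbourhood $U$ of $\theta_0$. As $q$ is continuous, the contribution from $\xi\le M$ tends to the true quantile.

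**The contribution from $\xi>M$.** With $x=\sigma/\xi$,
$$\int q\,\mathcal L\,\frac{d\sigma}{\sigma}=(e^{a\xi}-1)\,\xi^{-n}\int_0^\infty\prod_i(x+y_i)^{-1}(1+y_i/x)^{-1/\xi}\,dx .$$
The last integral is at most $y_1^{-1}\prod_{i\ge3}y_i^{-1}$. Restricting it to $1\le x\le2$ shows that it is at least $\prod_i(2+y_i)^{-2}$. Both bounds are $e^{O(n)}$ whp, by the law of large numbers. So the contribution is
$$e^{O(n)}\int_M^\infty\exp\{a\xi-\xi^2/(2v)-n\log\xi\}\,d\xi,$$
where the constant in $O(n)$ does not depend on $M$.

The integral over $(M,n)$ is at most $n(e^a/M)^n$, which is negligible when $M$ is large. The integral over $(n,\infty)$ is at most $e^{a^2v/2}n^{1-n}$, which is negligible if $\rho a^2<2$. If $\rho a^2>2$, the interval $[av,av+1]$ alone contributes
$$\exp\{(\rho a^2/2-1)\,n\log n+O(n\log\log n)\}\to\infty. \qquad ∎$$

### 6.8 Proof of theorem 7

We use the variables of section 6.3, with $1\le x\le2$ and $\xi\ge1$. On this set the posterior density of $(x,\xi)$ is at least a positive, data-dependent multiple of $\pi(\xi)\xi^{1-n}$. Given $(x,\xi)$, $X$ has a gamma$(n,1)$ distribution. Since every $d_i\ge1$, we have $\sigma/\xi\ge(X/n)^\xi$. So, for $b>0$,
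$$E\{(\sigma/\xi)^b\mid x,\xi\}\ge n^{-b\xi}\,\Gamma(n+b\xi)/\Gamma(n).$$
This grows faster than any exponential function of $\xi$. Now $\sigma\ge\sigma/\xi$, and every quantile has the form
$$\mu+\sigma h_\xi(a)=y_1-x+e^{a\xi}\sigma/\xi$$
for some real $a$, with $a=0$ giving $\mu$. In each case the integral of the $b$th absolute power over $\xi$ diverges. ∎

### 6.9 Proof of theorem 8

We use the standard bottleneck and path methods for Markov chains; for the latter see Diaconis and Stroock (1991). Bounds involving the data hold whp. By sections 6.5 and 6.6,
$$|W_n-(\kappa-1)n\log n|\le Cn\log\log n .$$

**Proof of (a).** Let $t=n/\log n<T_n$. By invariance, the law of the chain at every iteration is bounded by $\nu/K(\sqrt n)$. To leave $\{s\le t\}$ the chain must either visit $\{t/2<s\le t\}$ or change $\xi$ by more than $t/2$ in one step. The probability that it leaves within $N$ iterations is therefore at most
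$$N\Big\{K(\sqrt n)^{-1}\int_{t/2}^tw(s)\,ds+C_0e^{-t^2/(4C_0)}\Big\}.$$
On $[t/2,t]$ we have $\Psi\le-n\log n+Cn\log\log n$. By (6.4) and (6.5), the expression in braces is at most $\exp(-\kappa n\log n+Cn\log\log n)$. This proves (a), with a larger $C$.

**Proof of (b).** Let $p$ be the density of $\nu$ and $\phi$ the density of the proposed increment. We first construct a route to $\{s>T_n\}$ on which $p$ is not too small.

Put $Y=1+|y_n|$ for the MDI priors and $Y=1+|y_1|$ for the Jeffreys prior. Since $G_n\le l+\log l$ and $G_1\ge-\log(2l)$, we have $Y\le n^{\kappa-1}l^C$. For $j=1,\ldots,J=\lfloor T_n\rfloor+1$ define the unit cube
$$Q_j=\{j\le s\le j+1,\ \ 0\le\mu\le1,\ \ 0\le\log\sigma-\log(2(j+1)Y)\le1\},$$
omitting $\mu$ in the GP case.

On these cubes $\sigma\le n^\kappa l^C$ and $\pi(\xi)$ is bounded away from zero. The quantities $z_i=1+\xi(y_i-\mu)/\sigma$ satisfy
$$\tfrac12\le z_i\le2+|y_i|,\qquad z_i^{-1-1/\xi}\ge(2+|y_i|)^{-2},\qquad z_i^{-1/\xi}\le2+\max(-y_i,0).$$
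Both $\log(2+|y|)$ and $\max(-y,0)$ have finite means under $\theta_0$. Hence, on every cube,
$$p\ge\exp(-\kappa n\log n-Cn\log\log n).$$

Take $U_n$ from lemma 1, with $U$ small. By that lemma and (6.5), $\Pi_{\sqrt n}(U_n)\to1$, $\nu(U_n)\ge e^{-Cn}$, and $p\le e^{Cn}$ on $U_n$. Let $X_0$ have law $\Pi_{\sqrt n}(\cdot\mid U_n)$ and let $X_j$ be uniform on $Q_j$, all independently. Consecutive points are at distance $O(l)$, so $\phi(X_{j+1}-X_j)\ge e^{-n}$. It follows that each pair $(X_j,X_{j+1})$ has a joint density bounded by
$$N_0\min\{p(\theta),p(\theta')\}\,\phi(\theta'-\theta),\qquad N_0=\exp(\kappa n\log n+Cn\log\log n). \tag{6.8}$$

For $0<\lambda<1$ let $\psi(\theta)=1-E\{(1-\lambda)^\tau\}$ for the chain started at $\theta$, and let $\mathcal P$ be the transition operator. Then $\psi=0$ on $\{s>T_n\}$, and elsewhere $\psi-\mathcal P\psi=\lambda(1-\mathcal P\psi)\le\lambda$. In particular $\psi$ is square integrable under $\nu$. Reversibility gives
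$$\tfrac12\iint\{\psi(\theta)-\psi(\theta')\}^2\min\{p(\theta),p(\theta')\}\,\phi(\theta'-\theta)\,d\theta\,d\theta'=\int\psi\,(\psi-\mathcal P\psi)\,d\nu\le\lambda K(T_n).$$
Since $\psi(X_J)=0$, (6.8) and the Cauchy–Schwarz inequality yield
$$E\psi(X_0)\le\sum_{j=0}^{J-1}E|\psi(X_j)-\psi(X_{j+1})|\le J\{2N_0\lambda K(T_n)\}^{1/2}.$$
Here $J\le n^2+1$ and $K(T_n)=2K(\sqrt n)\le e^{Cn}$. So the bound tends to zero if $1/\lambda=N_0\exp(n\log\log n)$. From any starting point $\theta$, the probability that $\tau>1/\lambda$ is at most $\psi(\theta)/(1-e^{-1})$. This proves (b). ∎
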